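# Exact Identifiability of Dynamic Temporal Causal Models with Heteroscedastic Noise, without Linear Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-stationary time series can be modelled by several regimes, each with its own causal graph and heteroscedastic mechanisms, mixed by softmax weights that vary with time. Existing identifiability guarantees for such models have two limitations: (1) the conditions on the graphs are only sufficient, and (2) the regime densities must be linearly independent, which can fail even for smooth mechanisms with Gaussian noise. We replace both by exact criteria. When no noise precision is a quadratic polynomial in an instantaneous parent, a Gaussian heteroscedastic model is identifiable if and only if the transitive reduction of its instantaneous graph has no linear edge. Softmax mixtures with distinct slopes are identifiable over a family of densities if and only if no member of the family is a convex combination of two others. Using the Ax–Schanuel theorem, we rule out such combinations for mechanisms that are merely continuous and whose causal orders may conflict. This yields a necessary and sufficient condition for recovering the number of regimes, their weights, their mechanisms and their graphs. For arbitrary noise and almost every choice of slopes, we prove that the true model is the unique representation with the fewest regimes.

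## 1 Introduction

The causal mechanisms behind a multivariate time series often change during a recording, as at the onset of a seizure or a change of season. Within a regime, a cause may affect the variance of its effect as well as the mean. A model fitted to such data has a causal interpretation only if the distribution of the series determines the regimes and the graph of each one.

Rahmani and Frossard [14] introduced FANTOM for this setting, with two main guarantees. Their Theorem 4.2 states that a single regime with Gaussian noise is identifiable when no inverse scale $1/g$ is a polynomial of degree two. Their bivariate lemma also requires nonlinear means, and some such requirement is needed to exclude linear Gaussian models. Their Theorem 4.3 states that a mixture of identifiable regimes is identifiable, *assuming* that the regime densities come from a linearly independent family. The first result does not say which models are identifiable. The hypothesis of the second is false for the class of identifiable Gaussian regimes (Example 4.1). The two results therefore do not combine into a guarantee for that class.

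We prove such a guarantee, with a condition that is also necessary (Theorem 3.5). The time dependence of the weights makes every linear relation among regimes harmless, except for relations with exactly three terms. We then show that these cannot occur. Our contributions are:

- We characterize the identifiable stationary Gaussian heteroscedastic models in any dimension, under a condition on the scales that cannot be dropped. If the scales are bounded away from zero, we describe all equivalent models.
- We find the exact condition that replaces linear independence for time-varying softmax mixtures. We verify it for Gaussian regimes with continuous mechanisms and arbitrary causal orders.
- For almost every choice of slopes, we identify the regimes of the smallest representation with no assumption on mechanisms or noise.

**Related work.** For *a single regime*, Khemakhem et al. [10] analyze two variables with Gaussian noise, where the exceptional case is a quadratic precision $1/g^2$. Yin et al. [22] give multivariate sufficient conditions that require nonlinearity in every parent. For general noise, [8, 19, 20] give sufficient conditions in terms of differential equations, extended to many variables edge by edge as in [13]. The closest exact result is that of Rothenhäusler et al. [17]. Following Chickering [5], they describe the equivalence classes of partially linear *additive* Gaussian models by reversals of covered linear edges. Our stationary result allows interactions and heteroscedasticity, and assumes neither faithfulness nor differentiability.

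For *several regimes*, the standard route is the linear independence criterion of Yakowitz and Spragins [21]. Jiang and Tanner [9] use a condition of this kind for mixtures of experts. Balsells-Rodas et al. [3, 4] verify it for Gaussian transitions with analytic moments. Hulsman et al. [7] allow instantaneous effects, under analyticity assumptions and a finite polynomial expansion of the regime-dependent part of the sufficient statistic. The results of [3, 4, 7] permit more general regime dynamics than ours. For the softmax dynamics of [14], we cover classes in which linear independence is false.

## 2 Problem formulation

**Notation.** We write $\boldsymbol x=(x_1,\dots,x_d)$ for the current observation and $\boldsymbol h$ for the vector of lagged observations. A *kernel* is a conditional density $p(\boldsymbol x\mid\boldsymbol h)$. Kernels that agree almost everywhere are identified. The words *child*, *path* and *topological order* refer to instantaneous edges. *Quadratic* means polynomial of degree at most two, unless the degree is specified.

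**Definition 2.1 (Temporal heteroscedastic Gaussian noise model, THGNM, after [14]).** A THGNM is a system
$$x_j=f_j(\boldsymbol x,\boldsymbol h)+g_j(\boldsymbol x,\boldsymbol h)\,\epsilon_j,\qquad j=1,\dots,d,$$
where $f_j$ and $g_j>0$ are continuous, and the $\epsilon_j$ are standard normal, independent of each other and of the past. Its graph has an edge from a current or lagged variable to $x_j$ exactly when $f_j$ or $g_j$ depends on that variable. This convention is causal minimality. The graph must be acyclic.

With $\lambda_j=1/g_j^2$, the kernel of a THGNM is
$$p=\Big(\prod_j\frac{\lambda_j}{2\pi}\Big)^{1/2}e^{-R/2},\qquad R=\sum_j\lambda_j(x_j-f_j)^2. \tag{1}$$
It is continuous, so identities between such kernels hold everywhere.

**Definition 2.2 (Reversible edge).** An instantaneous edge $x_i\to x_j$ is *linear* if $f_j=\mu+\beta x_i$ and none of $\mu,\beta,g_j$ depends on $x_i$. These three functions may depend on the other parents. The edge is *reversible* if it is linear and is the only directed path from $x_i$ to $x_j$.

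*Reversing* such an edge means replacing the equations of $x_i$ and $x_j$ by those with
$$\tilde f_j=\mu+\beta f_i,\quad \tilde g_j^2=g_j^2+\beta^2g_i^2,\qquad
\tilde f_i=f_i+\frac{\beta g_i^2}{\tilde g_j^2}(x_j-\tilde f_j),\quad \tilde g_i=\frac{g_ig_j}{\tilde g_j}. \tag{2}$$
This is the Gaussian arc reversal of Shachter and Kenley [18], with variable coefficients.

**Assumption 2.3 (Scales).** We use one of the following conditions.

- **(A)** For all $i,j$, there is no nonempty open set of values of $(\boldsymbol x_{-i},\boldsymbol h)$ on which $x_i\mapsto 1/g_j^2$ is a polynomial of degree exactly two.
- **(A⁺)** For all $i,j$ and all $(\boldsymbol x_{-i},\boldsymbol h)$, the function $x_i\mapsto |x_i|\,g_j$ is unbounded.

Condition (A) is the scale condition of [14], stated for the precision and one parent at a time. Condition (A⁺) implies (A). It holds whenever the scales are bounded away from zero. **We impose these conditions on the true model only, never on its competitors.**

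**Multiple regimes.** A model with $K$ regimes consists of kernels $p^1,\dots,p^K$ and vectors $\boldsymbol\omega^r=(\omega^r_0,\omega^r_1)\in\mathbb R^2$. Its conditional law at time $t$ is
$$p_t=\sum_{r=1}^K\pi_t(\boldsymbol\omega^r)\,p^r,\qquad
\pi_t(\boldsymbol\omega^r)=\frac{\exp(\omega^r_1t+\omega^r_0)}{\sum_s\exp(\omega^s_1t+\omega^s_0)}. \tag{3}$$
The model is *proper* if its kernels are pairwise distinct and its slopes $\omega_1^r$ are pairwise distinct. The slopes are automatically distinct if each regime is strictly the most probable one at some time.

## 3 Identifiability results

We first define identifiability, then treat one regime, and then several. The proofs are in Appendix B.

**Definition 3.1.** A THGNM is *identifiable* if every THGNM with the same kernel has the same functions $f_j,g_j$, and hence the same graph.

Two proper models with $K$ and $\tilde K$ regimes are *indistinguishable* if $p_t=\tilde p_t$ at $K\tilde K$ distinct times. They *have the same regimes* if $K=\tilde K$ and, after relabelling, $p^r=\tilde p^r$ for all $r$ and $\boldsymbol\omega^r-\tilde{\boldsymbol\omega}^r$ does not depend on $r$.

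This is identifiability up to permutation and translation, as in [14], with an explicit time horizon.

**Theorem 3.2 (Exact identifiability of a THGNM).**

1. A THGNM satisfying (A) is identifiable if and only if it has no reversible edge. If it has one, a THGNM with a different graph has the same kernel.
2. If it satisfies (A⁺), the THGNMs with the same kernel are exactly those obtained from it by successive reversals. At most $\binom d2$ reversals are needed.

Linear lagged effects are thus harmless, and so is a linear edge that runs parallel to a longer path. Edges that act only on the variance need no condition on the mean.

The next result holds for arbitrary kernels. A *collinear triple* consists of three distinct kernels, one of which is a convex combination of the other two.

**Theorem 3.3 (Exact identifiability of time-varying mixtures).**

1. If two indistinguishable proper models do not have the same regimes, then two kernels of the first and one kernel of the second form a collinear triple.
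2. Let $\mathcal F$ be any family of kernels. All indistinguishable pairs of proper models over $\mathcal F$ have the same regimes if and only if $\mathcal F$ contains no collinear triple.

To apply this criterion we must compare regimes that share no causal order and have no smoothness. Call a THGNM *regular* if it satisfies (A⁺), or if it satisfies (A) and has no reversible edge.

**Theorem 3.4 (Absence of collinear triples).** Let $q,q'$ be kernels of regular THGNMs, and let $p$ be the kernel of any THGNM. If $q=\alpha_1p+\alpha_2q'$ with nonzero real numbers $\alpha_1,\alpha_2$, then $p=q=q'$.

These three results give our main theorem.

**Theorem 3.5 (Exact identifiability of the multi-regime model).** Let $\mathcal M$ be a proper model whose regimes are THGNMs satisfying (A). The following are equivalent.

- **(a)** Every proper model with THGNM regimes that is indistinguishable from $\mathcal M$ has the same regimes, and in each regime the same functions $f_j,g_j$ and the same graph.
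- **(b)** No regime of $\mathcal M$ has a reversible edge.

If the regimes of $\mathcal M$ satisfy (A⁺), then every such competitor has the same regimes whether or not (b) holds. Each of its systems of equations is obtained from the true one by at most $\binom d2$ reversals.

When the noise law is unrestricted, collinear triples exist: average two densities for one noise variable. By Theorem 3.3, the number of regimes is then not identifiable without a parsimony requirement. For almost all slopes, that requirement is enough.

**Theorem 3.6 (Identifiability with arbitrary noise).** Consider a proper model with arbitrary kernels. Suppose that the numbers $\omega_1^r-\omega_1^1$, for $2\le r\le K$, are linearly independent over $\mathbb Q$. Then every indistinguishable proper model has all of $p^1,\dots,p^K$ among its kernels, so $\tilde K\ge K$. If $\tilde K=K$, the two models have the same regimes.

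The hypothesis always holds for $K=2$, and it holds for Lebesgue-almost every slope vector for any $K$. Once the kernels are recovered, any stationary result, such as those of [14, 19, 20], can be applied to each regime.

## 4 Examples

Let $\chi(s)=e^{-1/s}$ for $s>0$ and $\chi(s)=0$ otherwise.

**Example 4.1 (Linear independence fails, and distinct slopes are needed).** For $i,j\in\{0,1\}$, let $q_{ij}$ be the kernel of
$$x_1=\epsilon_1,\qquad x_2=x_1^2+i\,\chi(x_1)+j\,\chi(-x_1)+\epsilon_2 .$$
These four models are smooth, satisfy (A⁺) and have no reversible edge. Treating $x_1\ge0$ and $x_1\le0$ separately gives
$$q_{00}+q_{11}=q_{01}+q_{10}.$$
No theorem that identifies mixtures with unrestricted weights can cover this family. Theorem 3.5 identifies every proper model built from it.

With $u=e^t$ we also have
$$\frac{q_{00}+uq_{11}}{1+u}=\frac{q_{00}+uq_{01}+uq_{10}+u^2q_{11}}{1+2u+u^2}.$$
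Theorem 3.5 would therefore be false if competitors could have tied slopes.

**Example 4.2 (The scale condition is needed).** Let $h$ be one lagged coordinate. Put $c=\chi(h)$ and $b=\chi(-h)\tanh x_2$, and consider the smooth model
$$x_1=\epsilon_1,\qquad x_2=\sqrt{1+c^2x_1^2}\;\epsilon_2,\qquad
x_3=\frac{c\,x_1x_2}{1+c^2x_1^2}+b\,x_1+\sqrt{\frac{1-b^2}{1+c^2x_1^2}}\;\epsilon_3 .$$
Each of its three instantaneous edges acts on a scale, so none is linear.

For $h\ge0$, its kernel is the law in which $x_1,x_3,\epsilon$ are independent standard normals and $x_2=c\,x_1x_3+\epsilon$. For $h\le0$, the variable $x_2$ is standard normal, and given $x_2$ the pair $(x_1,x_3)$ is standard bivariate normal with correlation $b$. In both cases the kernel is symmetric in $x_1$ and $x_3$. Exchanging them gives a THGNM with the same kernel and all three edges reversed.

Hence (A) cannot be dropped from Theorem 3.2. Moreover, $g_3$ is of exact order $1/|x_1|$ for $h>0$, so the decay rate in (A⁺) is sharp.

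## 5 Conclusion

Under (A), the only obstruction to identifying a proper multi-regime Gaussian heteroscedastic model is a linear edge that is the sole path between its endpoints. Linear independence of the regimes, smoothness of the mechanisms and a common causal order are all unnecessary. For other noise models, identifiability of the regimes reduces exactly to a question about three kernels.

## A Limitations

As in [14], the results concern population conditional laws and assume that there are no hidden confounders within a regime. They give no rates of estimation. The exact graph criterion compares models with Gaussian noise. We do not claim that the horizon $K\tilde K$ is minimal. We also do not know whether Theorem 3.4 holds without regularity.

## B Proofs of the theoretical results

We use three external results, all in Section B.3.

- **Ax–Schanuel theorem [2].** Let $H_1,\dots,H_n$ be holomorphic germs at a point of $\mathbb C^m$ that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(H_1,\dots,H_n,e^{H_1},\dots,e^{H_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.
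- **Intersections of analytic sets [6].** The common zero set of any family of holomorphic functions on a polydisc is an analytic subset.
- **Curve selection [11].** If a point lies in the closure of a semianalytic set, then some real-analytic arc starts at that point and lies in the set for all small positive values of its parameter.

In inductions on $d$ we delete a current variable and keep $\boldsymbol h$ unchanged. For $d=0$ the only kernel is $1$.

### B.1 Proof of Theorem 3.2

We remove childless variables one at a time, as in [12, 13, 15]. The first step of Lemma B.2 is the classical computation for normal conditionals [1, 10].

**Lemma B.1.**

1. Reversing a reversible edge gives a THGNM with the same kernel and a different graph.
2. Suppose all instantaneous edges leaving $y=x_i$ are linear. If $y$ has a child, one of these edges is reversible. At most $d-1$ reversals make $y$ childless, without decreasing any $g_j$ with $j\ne i$.
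3. If the model in (2) is regular, then $\int p\,dy$ is the kernel of a regular THGNM.

*Proof.* (1) Let $x_i\to x_j$ be reversible. Contracting it creates no cycle, so some topological order has $x_j$ immediately after $x_i$. The functions $f_i,g_i,\mu,\beta,g_j$ are continuous and depend only on $\boldsymbol h$ and the predecessors of $x_i$. Given these variables, $(x_i,x_j)$ is bivariate normal, and (2) is its factorization in the other order. Since $\beta\not\equiv0$, the new graph contains $x_j\to x_i$.

(2) Let $x_j$ be the first child of $y$ in a topological order. Another path from $y$ to $x_j$ would pass through an earlier child, so $y\to x_j$ is reversible. After reversal, the equation of $x_j$ is free of $y$, and $\tilde g_j\ge g_j$. Only the equations of $y$ and $x_j$ have changed. So $y$ has one child fewer and its other outgoing edges are still linear. Repeat.

(3) Integrating out a childless variable deletes its equation. Under (A⁺), use (2) and note that increasing a scale preserves (A⁺). In the other case $y$ is already childless by (2). No path passes through it, so deleting it preserves (A) and creates no reversible edge. ∎

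**Lemma B.2.** Assume (A). Suppose that one of the functions $R$ and $\log p$ in (1) is quadratic in $y=x_i$ for all values of the other arguments. Then all instantaneous edges leaving $y$ are linear.

*Proof.* Number the variables in topological order. Write $R$, respectively $-2\log p$, as $\sum_kW_k$, where
$$W_k=\lambda_k(x_k-f_k)^2,\qquad\text{respectively}\qquad W_k=\lambda_k(x_k-f_k)^2-\log(\lambda_k/2\pi).$$
Suppose $x_j$ is the last child of $y$ whose edge is not linear. Every $W_k$ with $k>j$ is quadratic in $y$, and hence so is $\sum_{k\le j}W_k$.

In this sum only $W_j$ involves $x_j$. Subtracting its value at $x_j=0$ from its values at $x_j=\pm1$ shows that $\lambda_j$ and $\lambda_jf_j$ are quadratic in $y$. Their coefficients are continuous, by interpolation. By (A), the coefficient of $y^2$ in $\lambda_j$ vanishes identically. A positive affine function on $\mathbb R$ is constant, so $\lambda_j$ is free of $y$.

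Thus $f_j$ is quadratic in $y$. Since the edge is not linear, its coefficient of $y^2$ is nonzero on a nonempty open set of the other arguments. On this set $W_j$ grows like a positive multiple of $y^4$, so
$$\sum_{k<j}W_k\to-\infty\qquad(|y|\to\infty).$$
In the first case this contradicts $W_k\ge0$. In the second, $\exp(-\frac12\sum_{k<j}W_k)$ is a probability density in $(x_1,\dots,x_{j-1})$ for every $\boldsymbol h$, and we contradict Tonelli's theorem. ∎

*Proof of the theorem.* Lemma B.1(1) shows that reversals preserve the kernel and that a reversible edge prevents identifiability. We prove the converse statements by induction on $d$.

Take a competitor with the same kernel $p$, and let $y$ be childless in the competitor. Then $\log p$ is quadratic in $y$. By Lemma B.2, all instantaneous edges leaving $y$ in the true model are linear.

**No reversible edge.** By Lemma B.1(2), $y$ is childless in the true model too. In both models, its equation is given by the conditional mean and variance of $y$ given all other variables. The two equations therefore agree. Delete them and apply the induction hypothesis.

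**Condition (A⁺).** At most $d-1$ reversals make $y$ childless, and its equation then agrees with that of the competitor. The remaining equations satisfy (A⁺). By induction, at most $\binom{d-1}2$ reversals turn them into the remaining equations of the competitor. These are also reversals of the full model, because no path passes through $y$. ∎

### B.2 Proof of Theorem 3.3

**Part 1.** Put $a_r=\omega^r_1$ and $c_r=e^{\omega^r_0}$. Relabel and translate so that $0=a_1<a_2<\dots<a_K$ and $c_1=1$. Do the same for the second model. Clearing denominators in $p_t=\tilde p_t$ gives
$$\sum_{r,s}c_r\tilde c_s\,e^{(a_r+\tilde a_s)t}\,(p^r-\tilde p^s)=0$$
at $K\tilde K$ times. By Rolle's theorem and induction, a nonzero real exponential sum with $n$ distinct exponents has at most $n-1$ real zeros. Applying this after an arbitrary linear functional gives
$$\sum_{(r,s):\,a_r+\tilde a_s=\tau}c_r\tilde c_s\,(p^r-\tilde p^s)=0\qquad\text{for every }\tau\in\mathbb R. \tag{4}$$
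At $\tau=0$ this says $p^1=\tilde p^1$.

Suppose the models do not have the same regimes. Let $k\ge2$ be the first index at which the lists $(a_r,c_r,p^r)_r$ and $(\tilde a_r,\tilde c_r,\tilde p^r)_r$ differ. Take $\tau=\min(a_k,\tilde a_k)$, reading a missing slope as $+\infty$.

In (4), the terms with $r,s<k$ cancel under $(r,s)\leftrightarrow(s,r)$. The only other possible pairs are $(k,1)$ and $(1,k)$. Hence
$$\mathbf 1_{\{a_k=\tau\}}\,c_k(p^k-p^1)=\mathbf 1_{\{\tilde a_k=\tau\}}\,\tilde c_k(\tilde p^k-p^1). \tag{5}$$
By properness, at least one side is nonzero. So both are, which gives $a_k=\tilde a_k$ and shows that $\tilde p^k\neq p^1$ lies on the line through $p^1$ and $p^k$. If $\tilde p^k=p^k$, then (5) gives $c_k=\tilde c_k$, contrary to the choice of $k$. Thus $p^1,p^k,\tilde p^k$ form a collinear triple.

**Part 2.** Sufficiency follows from Part 1. Conversely, suppose $\mathcal F$ contains distinct kernels $q_0$, $q_1$ and $q_\eta=(1-\eta)q_0+\eta q_1$, with $0<\eta<1$. With $u=e^t$,
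$$\frac{q_0+uq_1}{1+u}=\frac{\eta\,q_0+u\,q_\eta+(1-\eta)u^2q_1}{\eta+u+(1-\eta)u^2}, \tag{6}$$
as one sees by multiplying numerator and denominator on the left by $\eta+(1-\eta)u$. So proper models with two and three regimes agree at all times. ∎

### B.3 Proof of Theorem 3.4

The main step is Lemma B.5. It says that a THGNM kernel cannot be a sum of two essentially different exponentials on a line or a plane. Such a sum has a prime factor in a suitable Laurent polynomial ring. This factor survives the successive Gaussian integrations, whereas the last marginal cannot contain it.

We first set up the algebra. The arguments with orders of poles are standard in differential algebra; see [16].

We work with one variable $y$ (the *line case*) or two variables $y,z$ (the *plane case*). Let $\mathbb M$ be the field of meromorphic germs at a point, and let $\partial$ range over the partial derivatives. Let $\mathbb F_0\subset\mathbb M$ consist of the germs algebraic over

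- $\mathbb C(y)$, in the line case;
- the field generated by all germs in $y$ alone and all germs in $z$ alone, in the plane case.

Let $\mathbb F$ be the union of all towers $\mathbb F_0(\theta_1,\dots,\theta_n)\subset\mathbb M$ in which every $\partial\theta_k$ lies in $\mathbb F_0(\theta_1,\dots,\theta_{k-1})$. All these fields, including $\mathbb F$, are closed under differentiation. A germ whose partial derivatives lie in $\mathbb F$ belongs to $\mathbb F$.

Call a function or germ *trivial* if it is constant in the line case, or of the form $a(y)+b(z)$ in the plane case. A trivial holomorphic germ $H$ has $e^H\in\mathbb F_0$.

We use the following observation twice. Let $E\subset\mathbb M$ be a unique factorization domain that contains $\mathbb C$ and is closed under differentiation. Let $\varpi$ be a prime of $E$ with $\varpi\nmid\partial\varpi$ for some $\partial$. For this $\partial$, nonzero fractions $\phi_s$ of $E$, and $\kappa_s\in\mathbb C$,
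$$\sum_s\kappa_s\frac{\partial\phi_s}{\phi_s}\in E\quad\Longrightarrow\quad\sum_s\kappa_s\operatorname{ord}_\varpi\phi_s=0. \tag{7}$$
Indeed, $\partial\phi/\phi-(\operatorname{ord}_\varpi\phi)\,\partial\varpi/\varpi$ has no pole at $\varpi$, while $\partial\varpi/\varpi$ has one.

**Lemma B.3.** If $H\in\mathbb F_0$ is holomorphic and $e^H\in\mathbb F$, then $H$ is trivial.

*Proof.* We first descend a tower to show that $e^H\in\mathbb F_0$. Suppose $e^H\in\mathbb F'(\theta)$, where $\mathbb F'$ is the preceding field of the tower.

If $\theta$ is algebraic over $\mathbb F'$, differentiate its minimal equation $\theta^n+c\,\theta^{n-1}+\dots=0$. Minimality gives $\partial(n\theta+c)=0$ for every $\partial$, so $\theta\in\mathbb F'$.

If $\theta$ is transcendental, let $\varpi\in\mathbb F'[\theta]$ be monic and irreducible. Each $\partial\varpi$ has smaller degree, and some $\partial\varpi$ is nonzero because $\varpi\notin\mathbb C$. Since $\partial H\in\mathbb F'$, (7) gives $\operatorname{ord}_\varpi e^H=0$. This holds for all $\varpi$, so $e^H\in\mathbb F'$.

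Thus $H,e^H\in\mathbb F_0$. In the line case they generate a field of transcendence degree at most one, and Ax's theorem makes $H$ constant.

In the plane case, both are algebraic over a field generated over $\mathbb C$ by $n$ germs in $y$ and $n$ germs in $z$, for some $n\ge1$. Take independent variables $y_1,\dots,y_N,z_1,\dots,z_N$. The germs $H(y_i,z_j)$ and their exponentials generate a field of transcendence degree at most $2nN$. If $\partial_y\partial_zH\ne0$, applying $\partial_{y_i}\partial_{z_j}$ shows that the $N^2$ germs $H(y_i,z_j)$ are linearly independent modulo constants. Ax's theorem then gives $N^2+1\le2nN$, which fails for $N=2n$. ∎

**Lemma B.4.** Let $\Lambda$ be a finitely generated additive group of holomorphic germs in $\mathbb F_0$, and let $\Lambda_0$ be its subgroup of trivial germs. Then $E=\mathbb F[e^H:H\in\Lambda]$ is a Laurent polynomial ring over $\mathbb F$, with monomials indexed by $\Lambda/\Lambda_0$. It is closed under differentiation, and every prime $\varpi$ satisfies $\varpi\nmid\partial\varpi$ for some $\partial$.

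*Proof.* The group $\Lambda/\Lambda_0$ is finitely generated and torsion-free. Lift a basis to $H_1,\dots,H_n$. Then $E=\mathbb F[e^{\pm H_1},\dots,e^{\pm H_n}]$. Differentiation sends an $\mathbb F$-multiple of a monomial to an $\mathbb F$-multiple of the same monomial.

Suppose the monomials satisfy a linear relation over $\mathbb F$. Take a shortest one, and divide by one of its terms so that this term becomes $1$. Differentiating gives a shorter relation, so every term is constant. Some monomial $e^H$ with $H$ nontrivial then lies in $\mathbb F$, contradicting Lemma B.3. Hence $E$ is a Laurent polynomial ring.

Multiply a prime $\varpi$ by a unit so that one of its terms is $1$. This does not affect whether $\varpi\mid\partial\varpi$. Every monomial of $\partial\varpi$ occurs in $\varpi$, and the monomial $1$ does not occur in $\partial\varpi$. Suppose $\partial\varpi=\psi\varpi$ with $\psi\in E$. Comparing the largest and smallest degrees in each $e^{H_k}$ gives $\psi\in\mathbb F$. Comparing the coefficients of $1$ gives $\psi=0$. This cannot hold for every $\partial$, since $\varpi$ is not constant. ∎

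We now return to real functions. Let $S=\{y\}$ or $S=\{y,z\}$ be a set of current variables. An *$S$-slice* is a line or plane obtained by fixing all other coordinates of $(\boldsymbol x,\boldsymbol h)$. A function on a slice is *tame* if it is a quotient, with nowhere vanishing denominator, of

- two polynomials in $y$, in the line case;
- two finite sums $\sum_ku_k(y)v_k(z)$ with continuous $u_k,v_k$, in the plane case.

The tame functions on a slice form a ring.

**Lemma B.5.** Let $q$ be the kernel of any THGNM. Suppose
$$q=\alpha_1\sqrt{\rho_1}\,e^{P_1}+\alpha_2\sqrt{\rho_2}\,e^{P_2},$$
where $\alpha_1,\alpha_2$ are nonzero real constants, $\rho_1,\rho_2>0$, and $\rho_1,\rho_2,P_1,P_2$ are tame on every $S$-slice. Then $P_1-P_2$ is trivial on every $S$-slice.

*Proof.* Suppose $H=P_1-P_2$ is not trivial on some slice.

**Step 1: a finite system of identities.** Fix a topological order for $q$. Let $w_1,\dots,w_m$, with $m\ge0$, be the variables that come after all of $S$, in order. Let $\gamma^*=(w_1^*,\dots,w_m^*)$ be their values on the chosen slice. Keep all other coordinates outside $S$ at their values on that slice.

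For a four-point set $\Gamma\subset\mathbb R$ and $s\in\Gamma$, put $\kappa_s=\prod_{s'\in\Gamma\setminus\{s\}}(s-s')^{-1}$. Then $\sum_s\kappa_sQ(s)=0$ for every quadratic $Q$. Choose four-point sets $\Gamma_k\ni w_k^*$ such that
$$\sum_{s\in\Gamma_k}\kappa_sn_s=0\ \text{ with all }n_s\in\mathbb Z\quad\Longrightarrow\quad\text{all }n_s\text{ are equal}. \tag{8}$$
This is possible. For a nonconstant integer vector, the sum is a nonzero rational function of the four points, since it has a pole along $s=s'$ whenever $n_s\ne n_{s'}$. So almost every four-point set satisfies (8), and (8) is invariant under translation.

For $\gamma\in\Gamma_1\times\dots\times\Gamma_k$, with $0\le k\le m$, define a function of the variables in $S$ by
$$\ell_\gamma=\log\int q\;dw_{k+1}\cdots dw_m\,\Big|_{(w_1,\dots,w_k)=\gamma}.$$
Call $\gamma$ a *leaf* if $k=m$. For a leaf, writing a subscript $\gamma$ for restriction to its slice,
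$$e^{\ell_\gamma}=\alpha_1\sqrt{\rho_{1,\gamma}}\,e^{P_{1,\gamma}}+\alpha_2\sqrt{\rho_{2,\gamma}}\,e^{P_{2,\gamma}}. \tag{9}$$
For $k<m$, the variable $w_{k+1}$ is Gaussian given its predecessors. So there are functions $A_\gamma>0$, $B_\gamma$ and $C_\gamma$ with
$$\ell_{\gamma s}=-A_\gamma s^2+B_\gamma s+C_\gamma\qquad(s\in\Gamma_{k+1}), \tag{10}$$
$$\ell_\gamma=C_\gamma+\frac{B_\gamma^2}{4A_\gamma}+\frac12\log\frac{\pi}{A_\gamma}. \tag{11}$$
Finally, $\ell_\emptyset$ is quadratic in the last variable of $S$, with continuous coefficients. Hence
$$\ell_\emptyset\ \text{ is tame}. \tag{12}$$

**Step 2: passage to holomorphic germs.** We claim that (9)–(11) have a solution in holomorphic germs with the following properties:

- $\rho_{i,\gamma}$, $P_{i,\gamma}$ and $\ell_\emptyset$ belong to $\mathbb F_0$;
- $\rho_{i,\gamma}$ and $A_\gamma$ are nonzero at the base point;
- $H_{\gamma^*}=P_{1,\gamma^*}-P_{2,\gamma^*}$ is not trivial.

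In the line case the given functions are real-analytic by (9)–(11), and we take their germs at any real point.

In the plane case, choose $(y_0,z_0)$ such that $H_{\gamma^*}$ is trivial on no rectangle around it. Such a point exists. Otherwise, subdividing would show that the mixed increment of $H_{\gamma^*}$ over every rectangle is zero, making $H_{\gamma^*}$ trivial.

Collect the finitely many univariate factors in the tame expressions of (9) and (12) into continuous vectors $\boldsymbol u(y)$ and $\boldsymbol v(z)$. Put $\boldsymbol u_0=\boldsymbol u(y_0)$ and $\boldsymbol v_0=\boldsymbol v(z_0)$. Regard these expressions as rational functions of free complex variables $(\boldsymbol u,\boldsymbol v)$.

Use (9) to define $\ell_\gamma$ at the leaves. Going upwards, use three of the four equations (10) to define $A_\gamma,B_\gamma,C_\gamma$, and use (11) to define $\ell_\gamma$. At $(\boldsymbol u_0,\boldsymbol v_0)$, all denominators are nonzero and all arguments of roots and logarithms are positive. So all these functions are holomorphic on a product $U\times V$ of polydiscs around that point.

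The unused equations (10), together with the equality of $\ell_\emptyset$ and its tame expression, form a finite holomorphic system $\Phi(\boldsymbol u,\boldsymbol v)=0$. It holds at $(\boldsymbol u(y),\boldsymbol v(z))$ for all $(y,z)$ in a small open rectangle $I\times J$ around $(y_0,z_0)$. Define the analytic sets
$$X=\{\boldsymbol u\in U:\Phi(\boldsymbol u,\boldsymbol v(z))=0\ \ \forall z\in J\},\qquad
Y=\{\boldsymbol v\in V:\Phi(\boldsymbol u,\boldsymbol v)=0\ \ \forall\boldsymbol u\in X\}.$$
Then $\boldsymbol u(I)\subset X$, $\boldsymbol v(J)\subset Y$, and $\Phi=0$ on $X\times Y$. Put
$$D(\boldsymbol u,\boldsymbol v)=H_{\gamma^*}(\boldsymbol u,\boldsymbol v)-H_{\gamma^*}(\boldsymbol u,\boldsymbol v_0)-H_{\gamma^*}(\boldsymbol u_0,\boldsymbol v)+H_{\gamma^*}(\boldsymbol u_0,\boldsymbol v_0).$$
By the choice of $(y_0,z_0)$ and continuity, $(\boldsymbol u_0,\boldsymbol v_0)$ lies in the closure of $(X\times Y)\cap\{D\ne0\}$. Curve selection gives an analytic arc $(\hat{\boldsymbol u}(\tau),\hat{\boldsymbol v}(\tau))$ that starts there and lies in this set for small $\tau>0$.

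Substitute $\boldsymbol u=\hat{\boldsymbol u}(y)$ and $\boldsymbol v=\hat{\boldsymbol v}(z)$, with new independent variables $y,z$ near $0$. The identity $\Phi=0$ holds for small positive $y,z$, and hence as an identity of holomorphic germs. The tame expressions now lie in $\mathbb F_0$. The germ $H_{\gamma^*}$ is not trivial, because $D\ne0$ for small $y=z>0$. This proves the claim.

**Step 3: the prime factors survive integration.** Apply Lemma B.4 to the group generated by all the $P_{i,\gamma}$. By (9), $\phi_\delta=e^{\ell_\delta}$ is a nonzero element of $E$ for each leaf $\delta$. We show, by downward induction on the length of $\gamma$, that
$$\ell_\gamma-\ell_\delta\in\mathbb F\qquad\text{for every leaf }\delta\text{ extending }\gamma. \tag{13}$$
This is clear when $\gamma$ is a leaf. Otherwise, for each of the four values $s$, take any leaf $\delta_s$ extending $\gamma s$. By (10), $\sum_s\kappa_s\ell_{\gamma s}=0$. The induction hypothesis gives $\sum_s\kappa_s\ell_{\delta_s}\in\mathbb F$. Differentiating and using (7), we obtain
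$$\sum_s\kappa_s\operatorname{ord}_\varpi\phi_{\delta_s}=0\qquad\text{for every prime }\varpi\text{ of }E.$$
By (8), the four orders are equal. So each ratio $\phi_{\delta_s}/\phi_{\delta_{s'}}$ is a unit of $E$, that is, a nonzero $\mathbb F$-multiple of a monomial. Its logarithmic derivatives lie in $\mathbb F$, so $\ell_{\delta_s}-\ell_{\delta_{s'}}\in\mathbb F$.

It follows that all differences $\ell_{\gamma s}-\ell_{\gamma s'}$ lie in $\mathbb F$. By (10), $A_\gamma,B_\gamma\in\mathbb F$, and therefore $\log A_\gamma\in\mathbb F$. Now (10) and (11) give $\ell_\gamma-\ell_{\gamma s}\in\mathbb F$, which proves (13).

Take $\gamma=\emptyset$ in (13). Since $\ell_\emptyset\in\mathbb F_0$, we get $\ell_{\gamma^*}\in\mathbb F$. By (7), $\phi_{\gamma^*}$ has no prime factor, so it has a single monomial. But $H_{\gamma^*}$ is not trivial, so (9) writes $\phi_{\gamma^*}$ with two distinct monomials and nonzero coefficients. This is a contradiction. ∎

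*Proof of the theorem.* We use induction on $d$. Let $y$ be childless in the model of $p$, so that $\log p$ is quadratic in $y$. Let $f_j,\lambda_j,R$ belong to the model of $q'$. Number the variables in a topological order of that model, with $y=x_i$. By (1), the relation $q=\alpha_1p+\alpha_2q'$ has the form of Lemma B.5, with
$$\rho_1=1,\qquad P_1=\log p,\qquad \rho_2=\prod_k\frac{\lambda_k}{2\pi},\qquad P_2=-\frac R2 .$$
Put $H=\log p+R/2$.

Let $\mathcal Q$ be the ring of quotients of two polynomials in $y$ whose coefficients are continuous in the other coordinates, with nowhere vanishing denominator. It contains $\log p$ and all continuous functions free of $y$. It is closed under fixing a coordinate other than $y$, and under inverting a nowhere vanishing element. Its elements are tame on every $\{y\}$-slice and every $\{y,z\}$-slice.

**All mechanisms of $q'$ are rational in $y$.** We show that $f_j,\lambda_j\in\mathcal Q$ for every $j$. For $j\le i$ they are free of $y$. For $j>i$ we use downward induction, so assume the claim for all $k>j$.

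Put $z=x_j$. On a $\{y,z\}$-slice, the functions $f_k,\lambda_k$ with $k\le j$ are continuous functions of $y$ alone. Those with $k>j$ are tame by the induction hypothesis. So Lemma B.5 applies, and $H$ is trivial on every such slice.

The two functions $H|_{z=\pm1}-H|_{z=0}$ are therefore free of $y$, and belong to $\mathcal Q$. In these differences the terms of $R$ with $k<j$ cancel. The contributions of $\log p$ and of the terms with $k>j$ belong to $\mathcal Q$. What remains is $\frac12(\lambda_j\mp2\lambda_jf_j)$. Hence $\lambda_j,\lambda_jf_j\in\mathcal Q$. Since $\lambda_j>0$, also $f_j\in\mathcal Q$.

**The density ratios are free of $y$.** We can now apply Lemma B.5 with $S=\{y\}$. It shows that $H$ is free of $y$, so $R$ is quadratic in $y$. By Lemma B.2, all instantaneous edges leaving $y$ in the model of $q'$ are linear. In particular $\rho_2$ is free of $y$. So are
$$q'/p=\sqrt{\rho_2}\,e^{-H}\qquad\text{and}\qquad q/p=\alpha_1+\alpha_2\,q'/p .$$
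Thus $\log q$ is quadratic in $y$. By Lemma B.2, the instantaneous edges leaving $y$ in the model of $q$ are linear too.

**Removing $y$.** Let a bar denote integration over $y$. Then $\bar q=\alpha_1\bar p+\alpha_2\bar q'$. Here $\bar p$ is a THGNM kernel, and $\bar q,\bar q'$ are kernels of regular THGNMs by Lemma B.1(3). By induction, $\bar p=\bar q=\bar q'$. Since the ratios are free of $y$, we conclude that $q/p=\bar q/\bar p=1$ and $q'/p=\bar q'/\bar p=1$. ∎

### B.4 Proof of Theorem 3.5

If (b) fails, reverse an edge in one regime. By Lemma B.1(1), this changes its graph and preserves every $p_t$. So (a) fails.

Suppose that (b) or (A⁺) holds, so that every regime of $\mathcal M$ is regular. If a competitor did not have the same regimes, Theorem 3.3(1) would give a collinear triple $p^r,p^{r'},\tilde p^s$. These are three distinct points of a line, so $p^r=\alpha_1\tilde p^s+\alpha_2p^{r'}$ with $\alpha_1\alpha_2\ne0$. This contradicts Theorem 3.4.

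The competitor therefore has the same regimes. Applying Theorem 3.2 to each regime gives the statements about equations and graphs. ∎

### B.5 Proof of Theorem 3.6

Normalize both models as in Section B.2. Then (4) holds and $p^1=\tilde p^1$. The hypothesis on the slopes is invariant under relabelling, so $a_2,\dots,a_K$ are linearly independent over $\mathbb Q$.

Consider $\mathbb Q$-linear maps $\xi$ from the $\mathbb Q$-span of all the slopes to $\mathbb R$. Call $\xi$ *admissible* if it is injective on the finite set of values $a_r+\tilde a_s$. This set contains all slopes of both models. Admissible maps form the complement of finitely many hyperplanes, so they are dense. Identity (4) remains true when every slope is replaced by its image under an admissible map. By independence and density, we can choose an admissible $\xi$ that puts $\xi(a_1),\dots,\xi(a_K)$ in any prescribed order.

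**The kernels.** Choose $\xi$ so that $\xi(a_r)$ is smallest, and let $s$ minimize $\xi(\tilde a_s)$. The smallest sum is attained only by $(r,s)$, so (4) gives
$$p^r=\tilde p^s. \tag{14}$$
Every true kernel thus occurs in the competitor, and $\tilde K\ge K$.

**The weights.** Suppose $\tilde K=K$, and fix $k\ge2$. Choose $\xi$ that puts regime $1$ first and regime $k$ second. By (14) and properness, $\xi$ also puts regime $1$ of the competitor first. Let $s(k)$ be the competitor's second regime in this order. The derivation of (5), applied at the second position of the reordered lists, gives $\xi(a_k)=\xi(\tilde a_{s(k)})$ and
$$c_k(p^k-p^1)=\tilde c_{s(k)}(\tilde p^{s(k)}-p^1). \tag{15}$$
By admissibility, $a_k=\tilde a_{s(k)}$. As this holds for each $k$ and $\tilde K=K$, the two sets of slopes are equal.

A map that puts regime $k$ first therefore puts regime $s(k)$ of the competitor first. So (14) gives $p^k=\tilde p^{s(k)}$, and then (15) gives $c_k=\tilde c_{s(k)}$. The two models have the same regimes. ∎

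The hypothesis on the slopes cannot be omitted. As $\eta$ varies, the right side of (6) gives different proper three-regime models with slopes $0,1,2$ and the same law at all times.
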